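# When Best-of-$K$ Personalization Needs Exploration: A Sharp Threshold and Collaboration without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen language model can be personalized by sampling $K$ responses, returning one, and learning from the user's feedback. The right amount of exploration normally depends on the complexity of the user's reward function, which is unknown. We determine the price of this ignorance, up to logarithmic factors, for every $K$ and for general reward classes with metric entropy $A\delta^{-p}$. Prompts may depend arbitrarily on the interaction history.

There is a sharp threshold at $K=p+2$. If $K\le p+2$, exploration is unnecessary: one greedy policy is minimax optimal over all such classes simultaneously. If $K>p+2$, adaptation has a polynomial price. We find the whole Pareto frontier, through a new exploration rule and a lower bound for arbitrary policies.

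We then consider users who share preference orderings but not reward values. Under anti-concentration and for every fixed $K$, each unknown cluster attains the oracle-cluster regret rate, plus a per-user term whose exponent does not depend on the dimension. No separation between clusters is required.

## 1 Introduction

Best-of-$K$ sampling adapts a black-box generator without changing its parameters. The simplest way to personalize it is to fit a reward model to past feedback, return the candidate that the model ranks first, and refit. Bandit theory warns against this procedure, since a response that the model underrates may never be tested.

Ma, Jiang, Zhao and Yu (2026) formulate the task as a nonparametric bandit problem. They obtain minimax rates for Lipschitz rewards with an upper confidence bound policy, and they pool feedback within well-separated clusters of users. Their confidence bonus must be calibrated to the reward function. They leave open the case in which candidates depend on the history, as happens in a conversation.

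In an application, we do not know whether a user's reward is described by a few parameters, by a large network, or only by a smoothness condition. For ordinary bandits this is a real obstacle. Adaptation is impossible for continuum-armed bandits of unknown smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019). It is also impossible for contextual bandits with a class of unknown size, already with three arms (Marinov and Zimmert, 2021).

Best-of-$K$ selection has a feature that these problems lack: given the prompt, the candidates are independent draws from one distribution. If the generator gives a set probability $v$, every selection rule returns a point of that set with probability at least $v^K$. We determine exactly how much this unavoidable sampling is worth. Our contributions are as follows.

(a) Section 2.2 gives matching upper and lower bounds on the Pareto frontier of adaptation. They show that greedy selection is optimal when $K\le p+2$, and that free adaptation is impossible when $K>p+2$.

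(b) Section 2.3 obtains faster rates under anti-concentration. For fixed $K\le(d+2)/(1+\beta)$, a polynomial-time greedy policy attains the rate of Ma et al. with history-dependent prompts and an unknown Lipschitz constant.

(c) Section 3 gives a collaborative guarantee that holds simultaneously for every group of users sharing an ordering. It needs neither cluster detection nor separation.

All proofs are in the appendices.

**Notation.** We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The symbol $\lesssim$ hides constants, and $\lesssim_{\log}$ also hides polylogarithmic factors. All sets and functions are measurable.

## 2 Best-of-$K$ Selection

### 2.1 Settings

Let $K,T\ge2$. A point of $\mathcal X$ represents a prompt together with a response. In round $t$, the environment chooses a distribution $P_t$ on $\mathcal X$, which may depend arbitrarily on the past. Let $\mathcal F_{t-1}$ contain the past and $P_t$. Given $\mathcal F_{t-1}$, the candidates $X_{t,1},\dots,X_{t,K}$ are independent draws from $P_t$. They may therefore be strongly dependent through their common prompt.

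The policy sees the candidates but not $P_t$. It returns $X_t=X_{t,J_t}$ and observes $Y_t\in[0,1]$. Given everything that precedes it, $Y_t$ has mean $f(X_t)$. The regret is

$$R(f)=\mathbb E\sum_{t=1}^T\Big\{\max_{j\in[K]}f(X_{t,j})-f(X_t)\Big\}.$$

For any $\phi:\mathcal X\to[0,1]$ determined by $\mathcal F_{t-1}$, we have $\phi(X_t)\ge\prod_j\phi(X_{t,j})$. Hence every policy satisfies

$$\mathbb E[\phi(X_t)\mid\mathcal F_{t-1}]\ \ge\ \Big(\int\phi\,dP_t\Big)^K. \tag{1}$$

**Definition 1.** A class of functions $\mathcal X\to[0,1]$ has *type* $(A,p)$ if, for every $\delta\in(0,1]$, it has a sup-norm $\delta$-cover of size at most $\exp(A\delta^{-p})$.

To treat many classes at once, we give the policy a *dictionary*. This is a countable family of functions $h:D_h\to[0,1]$ with domains $D_h\subseteq\mathcal X$ and weights $w_h>0$ such that $\sum_hw_h\le1$. Let

$$\mathcal S=\{2^{-l}:l=0,\dots,\lceil\log_2T\rceil\},\qquad L=|\mathcal S|.$$

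Call $h$ *$\Delta$-accurate* if $|h-f|\le\Delta/4$ on $D_h$. For $D\subseteq\mathcal X$, define

$$H_D(\Delta)=\inf\sum_{h\in\mathcal A}\log(L/w_h),$$

where the infimum is over finite families $\mathcal A$ of $\Delta$-accurate functions whose domains cover $D$.

**Assumption 1.** For some $A\ge1$ and $p\ge0$, both unknown to the policy, $H_{\mathcal X}(\Delta)\le A\Delta^{-p}$ for all $\Delta\in\mathcal S$.

**Example 1 (any sequence of classes).** Let $\mathcal G_k$ have type $(A_k,p_k)$ for $k\ge1$. For each $k$ and $\Delta\in\mathcal S$, spread weight $1/(2k^2L)$ uniformly over a smallest $\Delta/4$-cover of $\mathcal G_k$. If $f\in\mathcal G_k$, Assumption 1 holds with $p=p_k$ and $A=4^{p_k}A_k+\log(2k^2L^2)$.

**Example 2 (Lipschitz rewards).** Let $\mathcal X\subseteq[0,1]^d$. Take the constant functions on dyadic cubes of side $2^{-l}\ge T^{-2}$, with values in multiples of $1/(16T)$. Spread weight $2^{-l-1}$ uniformly over level $l$. For Lipschitz $f$ and large $T$, Assumption 1 holds with $p=d$ and $A\lesssim\log T$. Each point lies in only $O(T\log T)$ domains, so the policy below runs in polynomial time with this dictionary.

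### 2.2 Greedy Selection with Top-Up Exploration

#### 2.2.1 Methodology

The policy has one parameter, an exploration budget $\varepsilon\in\{0\}\cup[1/T,1]$. It is greedy when $\varepsilon=0$.

**Reward model.** We use defensive forecasting (Vovk, Takemura and Shafer, 2005), with the dictionary elements acting as specialists (Freund et al., 1997). Fix a continuous, odd, nondecreasing function $\psi$ that equals $0$ on $[0,1/2]$ and $1$ on $[3/4,\infty)$. Put

$$a_{h,\Delta}(x,y)=\psi\big((h(x)-y)/\Delta\big)\ \text{ for }x\in D_h,\qquad a_{h,\Delta}(x,y)=0\ \text{ otherwise}.$$

Start from $W_1(h,\Delta)=w_h/L$. The function

$$y\mapsto\sum_{h}\sum_{\Delta\in\mathcal S}W_t(h,\Delta)\,\Delta\,a_{h,\Delta}(x,y)$$

is continuous, nonnegative at $0$ and nonpositive at $1$. Let $g_t(x)$ be its smallest zero in $[0,1]$. Any other measurable choice of zero would also work, so no optimism is involved. After round $t$, set

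$$W_{t+1}(h,\Delta)=W_t(h,\Delta)\Big\{1+\tfrac\Delta8\,a_{h,\Delta}(X_t,g_t(X_t))\,(Y_t-g_t(X_t))\Big\}. \tag{2}$$

**Top-up rule.** The function $u_{t,h,\Delta}(x)=|a_{h,\Delta}(x,g_t(x))|$ marks the region where $h$ disputes the current model. We explore in such a region only when it is not already being selected often enough.

Let $\mathcal S_\varepsilon=\{\Delta\in\mathcal S:\Delta>\varepsilon\}$ for $\varepsilon>0$, and let $\mathcal S_0=\varnothing$. Each $\Delta\in\mathcal S_\varepsilon$ has the target rate

$$\tau_\Delta=(\varepsilon/\Delta)^{1-1/K}$$

and its own weights, starting from $V_1(0)=1/2$ and $V_1(h)=w_h/2$. Suppressing $\Delta$ in the notation, define

$$\varphi_t(x)=\frac{\sum_hV_t(h)u_{t,h}(x)}{V_t(0)+\sum_hV_t(h)u_{t,h}(x)},\qquad \Gamma_t(\phi)=\frac\tau K\sum_{j=1}^K\phi(X_{t,j})-\phi(X_t).$$

Thus $\Gamma_t(\phi)$ compares the target with what was selected. After round $t$, set

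$$V_{t+1}(h)=V_t(h)\big\{1+\tfrac12\Gamma_t\big(u_{t,h}(1-\varphi_t)\big)\big\},\qquad V_{t+1}(0)=V_t(0)\big\{1-\tfrac12\Gamma_t(\varphi_t)\big\}. \tag{3}$$

**Selection.** Let $r_{t,j}=\max_kg_t(X_{t,k})-g_t(X_{t,j})$ be the estimated gap, and let

$$\pi_{t,j}=\max\{\tau_\Delta\,\varphi_{t,\Delta}(X_{t,j}):\Delta\in\mathcal S_\varepsilon,\ r_{t,j}\le2\Delta\},\qquad\max\varnothing=0.$$

Return candidate $j$ with probability $\pi_{t,j}/K$. With the remaining probability, return a candidate that maximizes $g_t$.

Like inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), this rule explores less when the estimated gap is large. The factor $\varphi_t$ is the additional ingredient. It learns where the sampling in (1) is insufficient, without estimating $P_t$.

#### 2.2.2 Theoretical Guarantee

Define

$$\rho=\Big(\frac{KA}T\Big)^{\frac1{p+2}},\qquad \Delta_\varepsilon=1\wedge\rho\Big(\frac\rho\varepsilon\Big)^{\frac1{p+1}},\qquad \Psi(\varepsilon)=\rho\Big(\frac{\Delta_\varepsilon}\rho\Big)^{\left(1-\frac{p+2}K\right)_+},$$

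with $\Delta_0=1$. For one known class, the rate $T\rho$ follows from running EXP4 (Auer et al., 2002) on a cover. The function $\Psi$ describes what is attainable when the class is unknown.

**Theorem 1 (Regret upper bound).** *There is an absolute constant $C$ such that the policy with budget $\varepsilon$ satisfies*

$$R(f)\le CL^2\,T\{\varepsilon+\Psi(\varepsilon)\}$$

*for every environment, every $f$, and every $(A,p)$ that satisfies Assumption 1 and $\rho\le1$. In particular, the greedy policy satisfies*

$$R(f)\le CL^2\,T\Big(\frac{KA}T\Big)^{1/\{(p+2)\vee K\}}. \tag{4}$$

**Theorem 2 (Lower bound).** *For each $p\ge0$ there are $c,c'>0$, depending only on $p$, with the following property. Let $K,T\ge2$, $A\ge8\log(16T)$, $\rho\le c$ and $0\le\varepsilon\le c\rho$. Then there are a distribution $P$, a class $\mathcal G$ of type $(A,p)$ and a function $f_0\in\mathcal G$ such that, with $P_t\equiv P$ and Bernoulli rewards, every policy satisfies*

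$$R(f_0)\le\varepsilon T\quad\Longrightarrow\quad\max_{f\in\mathcal G}R(f)\ge c'\,T\,\Psi(\varepsilon).$$

*The policy may know $P$, $\mathcal G$ and $f_0$.*

Taking $\varepsilon=c\rho$ shows that $R^*=T\rho$ is the minimax rate for type $(A,p)$. Now suppose that we require regret at most $B\le cR^*$ on a simpler class, where $B\ge KA$ and $B$ is at least the minimax rate of that class. The singleton $\{f_0\}$ has every type. The two theorems therefore show that the best worst-case regret on type $(A,p)$ is, up to logarithmic factors,

$$R^*\Big(\frac{R^*}{B}\Big)^{\frac{(K-p-2)_+}{K(p+1)}}. \tag{5}$$

**Corollary 1 (Sharp threshold).** *Fix $K\ge2$ and $0\le p'<p$, and let $A=8\log(16T)$. The following are equivalent as $T\to\infty$.*

*(i) For every pair of classes of types $(A,p')$ and $(A,p)$, one policy attains both rates $T^{(p'+1)/(p'+2)}$ and $T^{(p+1)/(p+2)}$, up to polylogarithmic factors.*

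*(ii) $K\le p+2$.*

The threshold has a simple explanation. A good reward model makes errors of size $\Delta$ on about a fraction $(\rho/\Delta)^{p+2}$ of the *returned* responses. By (1), such errors affect at most a fraction $(\rho/\Delta)^{(p+2)/K}$ of the *generated* responses. Their cost per round is about $\Delta(\rho/\Delta)^{(p+2)/K}$. This stays below $\rho$ for all $\Delta\ge\rho$ exactly when $K\le p+2$.

We next relate these rates to the literature. Foster, Krishnamurthy and Luo (2020) asked whether a contextual bandit policy can attain $T^{1-a}(\log|\mathcal G_k|)^a$ on all classes of a nested sequence, for some $a\in(0,1/2]$. Marinov and Zimmert (2021) showed that it cannot. For best-of-$K$ selection, (4) with $p=0$ gives such a bound with $a=1/K$. With two candidates, model selection is free.

At the other extreme, $K\ge\log T$, the frontier (5) is of order $T(KA/B)^{1/(p+1)}$. This has the form found by Marinov and Zimmert for $p=0$, and by Hadiji (2019) for Hölder smoothness $1/p$. To our knowledge, neither the threshold nor the frontier between these extremes was known.

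Earlier rate guarantees for greedy policies use additional structure. Examples are diverse or smoothed contexts in linear models (Kannan et al., 2018; Bastani, Bayati and Khosravi, 2021), and the bounded likelihood ratios provided by KL regularization (Wu et al., 2025; Kang, 2026). Theorem 1 places no condition on $P_t$.

### 2.3 Utilizing Anti-Concentration

We now impose the anti-concentration condition of Ma et al. (2026), conditionally on the history.

**Assumption 2.** There are $\beta\in(0,1]$ and $C_0>0$ such that, almost surely, $P_t\{x:|f(x)-v|\le b\}\le C_0b^\beta$ for all $t$, $v$ and $b>0$.

**Theorem 3.** *Under Assumptions 1 and 2, the greedy policy satisfies*

$$R(f)\lesssim K^3L\,T\Big\{(A/T)^{\frac{1+\beta}{p+2}}+(A/T)^{\frac1K}\Big\},$$

*with a constant depending only on $C_0$.*

In Example 2, this gives $R(f)\lesssim_{\log}T^{(d+1-\beta)/(d+2)}$ for every fixed $K\le(d+2)/(1+\beta)$. That is the minimax rate in Theorems 1 and 2 of Ma et al. Here it is attained without a confidence bonus, a lower-mass condition, stationarity, or knowledge of $\beta$ or the Lipschitz constant. The range of $K$ covered grows with the dimension.

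## 3 Collaboration between Users

### 3.1 Settings

There are $m$ users, with $C_L$-Lipschitz rewards $f_i$ on $\mathcal X\subseteq[0,1]^d$. In each of $T$ rounds, the users are served one at a time in a fixed order. The candidate distribution may depend on the user and on the whole history. This is the model of Section 2.1 on $[m]\times\mathcal X$, with $f(i,x)=f_i(x)$ and horizon $mT$. The scales $\mathcal S$ now refer to that horizon.

**Definition 2.** A group $\mathcal C\subseteq[m]$ is *compatible* if

$$\{f_i(x)-f_i(x')\}\{f_j(x)-f_j(x')\}\ge0\qquad\text{for all }i,j\in\mathcal C\text{ and }x,x'\in\mathcal X.$$

Every singleton is compatible. So is every cluster of Ma et al.: its rewards are almost everywhere increasing functions of one score, and their continuity and lower-mass conditions extend the inequality to all points. Write $R_{\mathcal C}$ for the total regret of the users in $\mathcal C$.

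### 3.2 Methodology

We put the possible groups into the dictionary and never estimate a partition. Fix an integer $l\ge0$, a scale $\Delta\in\mathcal S$ and a group $\mathcal C$ of size $s\ge1$. Divide $[0,1]^d$ into $2^{ld}$ congruent cubes. Include each function on $\mathcal C\times\mathcal X$ obtained by

1. choosing one ordering of the cubes, and
2. giving each user values in $\{0,\Delta/8,2\Delta/8,\dots,1\}$ that are constant on cubes and nondecreasing along this ordering.

Spread weight $2^{-l-1}L^{-1}(2m)^{-s}$ uniformly over these functions. The total weight is at most $(1+\frac1{2m})^m-1<1$.

The *$\eta$-greedy policy* returns a uniformly random candidate with probability $\eta\le1/2$. Otherwise it returns a maximizer of the reward model $g_t$ of Section 2.2.1.

### 3.3 Theoretical Results

**Theorem 4 (Collaboration without separation).** *Suppose Assumption 2 holds. With $\eta=\frac12T^{-\beta/(1+2\beta)}$, every compatible group $\mathcal C$ of size $s$ satisfies*

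$$R_{\mathcal C}\lesssim_{\log}K^3\Big\{(sT)^{\frac{d+1-\beta}{d+2}}+s\,T^{\frac{1+\beta}{1+2\beta}}\Big\}.$$

*With $\eta=0$, the same bound holds with $sT^{1-1/(K\vee3)}$ as the second term. The hidden factors depend only on $d$, $C_L$, $C_0$ and, polynomially, on $\log(mT)$.*

For fixed $K$, the first term is the minimax rate with known clusters (Ma et al., 2026, Theorems 4 and 5). For exact recovery of clusters at separation $\xi$, their analysis requires about $\xi^{-(d+2)/\beta}$ exploration rounds per user. Theorem 4 holds uniformly over all separations and all numbers of clusters.

For example, when $\beta=1$ the additional cost is $T^{2/3}$ per user, and the oracle term dominates for $s\le T^{(d-4)/6}$. The theorem also applies to singletons. For $\beta=1$ and $d\ge4$, each user therefore keeps the single-user minimax rate, however weak the other users' signals are.

Separation-free guarantees are known for finitely many arms with identical rewards within clusters (Lee et al., 2023; Lu and Zhang, 2026). Carlsson, Mwai and Johansson (2026) study latent states that specify only an ordering of the actions. In Theorem 4, the orderings, the individual reward scales and the groups are all learned from feedback.

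## 4 Conclusion and Discussion

Independent generation supplies enough exploration for optimal adaptation exactly when $K\le p+2$. Beyond this threshold, (5) gives the unavoidable trade-off, and the top-up rule attains it.

Several limitations remain. Theorem 2 is a worst-case statement over classes of a given entropy, without anti-concentration, and particular classes may be easier. The policies are not computationally efficient for general dictionaries, including that of Section 3. The factor $K^3$ in Theorems 3 and 4 and the per-user term in Theorem 4 are not claimed to be optimal. Finally, regret is measured on the candidate sets that actually occur, so it does not account for steering a conversation toward better future prompts.

## Appendix A. Proof of Theorem 1

Write $e_t=|g_t-f|$.

**Lemma 1.** *Use the reward model (2) with any selection rule. If $h$ is $\Delta$-accurate, then*

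$$\mathbb E\sum_tu_{t,h,\Delta}(X_t)\le64\Delta^{-2}\log(L/w_h),$$

*and $u_{t,h,\Delta}(x)=1$ whenever $x\in D_h$ and $e_t(x)\ge\Delta$. Consequently,*

$$\mathbb E\,\#\{t:X_t\in D,\ e_t(X_t)\ge\Delta\}\le64\Delta^{-2}H_D(\Delta). \tag{6}$$

*Proof.* By the choice of $g_t$, update (2) preserves the total weight. All weights are positive, so $W_{T+1}(h,\Delta)\le1$.

Put $y=g_t(X_t)$ and $a=a_{h,\Delta}(X_t,y)$. If $a\ne0$, then $|h(X_t)-y|>\Delta/2$. Accuracy then gives $a\{f(X_t)-y\}\ge|a|\Delta/4$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. The conditional expected increment of $\log W_t(h,\Delta)$ is therefore at least

$$\frac{\Delta^2|a|}{32}-\frac{\Delta^2a^2}{64}\ge\frac{\Delta^2|a|}{64}.$$

Summing over $t$ proves the first claim.

If $x\in D_h$ and $e_t(x)\ge\Delta$, then $|h(x)-g_t(x)|\ge3\Delta/4$, which proves the second claim. Summing over a family that covers $D$ gives (6). ∎

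**Lemma 2.** *The top-up rule satisfies $\mathbb E\sum_tr_{t,J_t}\le12L\varepsilon T$. For each $\Delta\in\mathcal S_\varepsilon$, it also satisfies*

$$\mathbb E\sum_{t,j}\mathbf 1\{e_t(X_{t,j})\ge\Delta,\ r_{t,j}\le2\Delta\}\le\frac{260\,K\,H_{\mathcal X}(\Delta)}{\tau_\Delta\Delta^2}. \tag{7}$$

*Proof.* The case $\varepsilon=0$ is trivial. Otherwise fix $\Delta\in\mathcal S_\varepsilon$. The definition of $\varphi_t$ gives

$$\sum_hV_t(h)u_{t,h}(1-\varphi_t)=V_t(0)\varphi_t.$$

Since $\Gamma_t$ is linear, (3) preserves the total weight. All weights thus stay in $(0,1]$. For $a,b\in[0,1]$,

$$\log\Big(1+\frac{a-b}2\Big)\ge\frac{a-b}2-\frac{(a-b)^2}4\ge\frac{a-3b}4.$$

Applying this to the two updates gives, on every sample path,

$$\frac\tau K\sum_{t,j}[u_{t,h}(1-\varphi_t)](X_{t,j})\le3\sum_tu_{t,h}(X_t)+4\log(2/w_h), \tag{8}$$

$$\sum_t\varphi_t(X_t)\le\frac{3\tau}K\sum_{t,j}\varphi_t(X_{t,j})+3. \tag{9}$$

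*Cost.* Let $\bar\varphi_\Delta=T^{-1}\mathbb E\sum_t\int\varphi_t\,dP_t$. By (1), Jensen's inequality and (9),

$$\bar\varphi_\Delta^K\le3\tau\bar\varphi_\Delta+3/T.$$

Hence $\bar\varphi_\Delta^{K-1}\le6\tau$ or $\bar\varphi_\Delta^K\le6/T$. Since $\varepsilon/\Delta\ge1/T$, both cases give $\bar\varphi_\Delta\le6(\varepsilon/\Delta)^{1/K}$. Thus $\tau_\Delta\bar\varphi_\Delta\le6\varepsilon/\Delta$, and the selection rule gives

$$\mathbb E\sum_tr_{t,J_t}\le\sum_{\Delta\in\mathcal S_\varepsilon}2\Delta\,\tau_\Delta\,T\bar\varphi_\Delta\le12L\varepsilon T.$$

*Coverage.* A candidate with $r_{t,j}\le2\Delta$ is returned with probability at least $\tau\varphi_t(X_{t,j})/K$. Therefore

$$\frac\tau K\,\mathbb E\sum_{t,j}[u_{t,h}\varphi_t](X_{t,j})\,\mathbf 1\{r_{t,j}\le2\Delta\}\le\mathbb E\sum_tu_{t,h}(X_t).$$

Add the expectation of (8). For $\Delta$-accurate $h$, Lemma 1 and $L\ge2$ give

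$$\frac\tau K\,\mathbb E\sum_{t,j}u_{t,h}(X_{t,j})\,\mathbf 1\{r_{t,j}\le2\Delta\}\le260\Delta^{-2}\log(L/w_h).$$

Sum over a family that covers $\mathcal X$. The second claim of Lemma 1 then yields (7). ∎

*Proof of Theorem 1.* Let $j^*$ index a best candidate in round $t$. Then

$$f(X_{t,j^*})-f(X_t)\le\{e_t(X_{t,j^*})-r_{t,j^*}\}+r_{t,J_t}+e_t(X_t).$$

The term in braces is at most $e_t(X_{t,j^*})\mathbf 1\{r_{t,j^*}\le e_t(X_{t,j^*})\}$.

Let $N(\Delta)$ be the expected number of rounds with $e_t(X_t)\ge\Delta$. Let $N'(\Delta)$ be the expected number of rounds in which some $j$ has $e_t(X_{t,j})\ge\Delta$ and $r_{t,j}\le2\Delta$. Every error is either below $1/T$ or in $[\Delta,2\Delta)$ for some $\Delta\in\mathcal S$. Lemma 2 therefore gives

$$R(f)\le2+12L\varepsilon T+2\sum_{\Delta\in\mathcal S}\Delta\{N(\Delta)+N'(\Delta)\}. \tag{10}$$

Put $z=(\rho/\Delta)^{p+2}=KA\Delta^{-p-2}/T$, so that $z\ge1/T$. By (6), $N\le64Tz/K$.

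Apply (1) to the indicator of $\{e_t\ge\Delta\}$. A union bound over the candidates and Jensen's inequality give $N'\le KT(N/T)^{1/K}$. Also $N\le T(N/T)^{1/K}$, because $N\le T$. Hence

$$N\vee N'\le T\min\{1,8Kz^{1/K}\}\le8LTz^{1/K}. \tag{11}$$

The last step is immediate if $K\le L$. If $K>L$, it follows from $z^{1/K}\ge T^{-1/L}\ge1/2$.

For $\Delta\in\mathcal S_\varepsilon$, (6) and (7) also give

$$N\vee N'\le260\,Tz(\Delta/\varepsilon)^{1-1/K}. \tag{12}$$

We now show that $\Delta(N\vee N')\lesssim LT\{\varepsilon+\Psi(\varepsilon)\}$ at every scale.

- Suppose $K\le p+2$, so that $\Psi(\varepsilon)=\rho$. If $\Delta\le\rho$, use $N\vee N'\le T$. If $\Delta>\rho$, use (11) and $\Delta z^{1/K}\le\rho$.
- Suppose $K>p+2$ and $\Delta\le\Delta_\varepsilon$. Use (11) and $\Delta z^{1/K}=\rho(\Delta/\rho)^{1-(p+2)/K}\le\Psi(\varepsilon)$.
- Suppose $K>p+2$ and $\Delta>\Delta_\varepsilon$, so that $\Delta_\varepsilon<1$ and $\varepsilon>0$. If $\Delta\le\varepsilon$, use $N\vee N'\le T$. Otherwise use (12). The function $\Delta z(\Delta/\varepsilon)^{1-1/K}$ is proportional to $\Delta^{-p-1/K}$ and so decreases in $\Delta$. At $\Delta=\Delta_\varepsilon$ we have $\Delta z=\varepsilon$, so its value there is $\Delta z^{1/K}=\Psi(\varepsilon)$.

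Substitute these bounds into (10). The constant $2$ is absorbed because $T\{\varepsilon+\Psi(\varepsilon)\}\ge T\rho\ge1$. Setting $\varepsilon=0$ gives (4). ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

The use of a safe action and a hidden informative coordinate follows Marinov and Zimmert (2021). We make the informative responses rare, and we handle arbitrary policies by a second-moment argument for stopped likelihood ratios.

**Step 1: Parameters.** Let $c_1=4^{-p}/4352$ and $\kappa=c_1/16$. Set

$$\Delta=\kappa\Delta_\varepsilon,\qquad H=A(4\Delta)^{-p},\qquad M=\lfloor e^H\rfloor-1,$$

$$b=\Big\lfloor\frac H{2176\Delta^2}\Big\rfloor,\qquad v=\frac{Kb}{16T},\qquad\lambda=v^{1/K}.$$

Then $\Delta\le1/16$, $H\ge A$, $M\ge e^{H-1}$ and $b\ge1$. With $z=(\rho/\Delta)^{p+2}$, we have $\kappa z\le v\le2\kappa z$.

For $c\le1$, the hypotheses give $\Delta_\varepsilon/\rho\ge c^{-1/(p+1)}$. Choose $c=c(p)$ so small that $z\le2^{-20}$. Then $v\le2^{-20}$, and so $1\ge\lambda\ge v^{1/2}\ge1024v$. Also $z\Delta\ge\kappa^{-p-1}\varepsilon$ by the definition of $\Delta_\varepsilon$, so $v\Delta\ge\varepsilon$. We have shown that

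$$T\lambda^K=Kb/16,\qquad\varepsilon T/\Delta\le Kb/16,\qquad T\lambda\ge128b. \tag{13}$$

**Step 2: The instance.** Let $\mathcal X=\{o\}\cup\{0,1\}^M$. A draw from $P$ equals $o$ with probability $1-\lambda$. Otherwise it has independent Bernoulli$(1/K)$ coordinates.

For $\sigma\in[M]$, put $\zeta_\sigma(o)=0$ and $\zeta_\sigma(x)=x_\sigma-1/K$ for $x\ne o$. These functions are orthogonal in $L^2(P)$ and have squared norm at most $1/K$. Define

$$f_0(x)=\tfrac12+\Delta\mathbf 1\{x=o\},\qquad f_\sigma=f_0+4\Delta\zeta_\sigma.$$

The class $\mathcal G=\{f_0,\dots,f_M\}$ lies within $4\Delta$ of $f_0$ and has at most $e^H$ members. It therefore has type $(A,p)$.

Call $x\ne o$ *$\sigma$-good* if $x_\sigma=1$. Under $f_\sigma$, a good response exceeds every response that is not good by at least $\Delta$.

Fix a policy with $R(f_0)\le\varepsilon T$. Let $n_t$ count the selections other than $o$ up to time $t$, and let $n_t^\sigma$ count the $\sigma$-good selections. Under $f_0$, a selection other than $o$ costs $\Delta$ unless no candidate equals $o$. By (13),

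$$\mathbb E_0n_T\le T\lambda^K+\varepsilon T/\Delta\le Kb/8. \tag{14}$$

**Step 3: Stopped likelihood ratios.** Let $\theta_\sigma$ be the first time at which $n_t=Kb$ or $n^\sigma_t=16b$, and let $\theta_\sigma=T$ if there is no such time. The likelihood ratio of $f_\sigma$ to $f_0$ after $t$ rounds is

$$Z_t^\sigma=\prod_{i\le t}\{1+8\Delta\zeta_\sigma(X_i)(2Y_i-1)\}.$$

Under $f_0$, the process $(Z_t^\sigma)^2/\prod_{i\le t}\{1+64\Delta^2\zeta_\sigma(X_i)^2\}$ is a martingale with mean one. Moreover,

$$\sum_{i\le\theta_\sigma}\zeta_\sigma(X_i)^2\le16b+Kb/K^2\le17b.$$

Hence $\mathbb E_0(Z^\sigma_{t\wedge\theta_\sigma})^2\le e^{1088b\Delta^2}\le e^{H/2}$ for all $t$.

Define the predictable random function

$$G_t(x)=\frac1M\sum_{\sigma=1}^M\mathbf 1\{t\le\theta_\sigma\}\,Z^\sigma_{t-1}\,\zeta_\sigma(x).$$

Whichever candidate the policy returns, orthogonality gives

$$\mathbb E_0G_t(X_t)^2\le\sum_{j=1}^K\mathbb E_0G_t(X_{t,j})^2\le e^{H/2}/M\le e^{1-H/2}.$$

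Since $H\ge8\log(16T)$,

$$\sum_t\mathbb E_0|G_t(X_t)|\le Te^{1/2-H/4}\le1/16. \tag{15}$$

**Step 4: Neither count is likely to reach its limit.** Let $\bar{\mathbb P}$ be the law under which $\sigma$ is uniform on $[M]$ and the reward function is $f_\sigma$. A change of measure gives

$$\bar{\mathbb E}\big[n^\sigma_{\theta_\sigma}-n_{\theta_\sigma}/K\big]=\bar{\mathbb E}\sum_{t\le\theta_\sigma}\zeta_\sigma(X_t)=\sum_t\mathbb E_0G_t(X_t)\le1/16.$$

Thus $\bar{\mathbb E}n^\sigma_{\theta_\sigma}\le b+1/16$. By Markov's inequality, $\bar{\mathbb P}(n^\sigma_{\theta_\sigma}=16b)\le1/8$.

Next, let

$$\bar Z=\frac1M\sum_\sigma Z^\sigma_{\theta_\sigma}=1+8\Delta\sum_tG_t(X_t)(2Y_t-1).$$

By (14) and (15),

$$\bar{\mathbb P}(n_{\theta_\sigma}=Kb)\le\mathbb E_0[\bar Z\,\mathbf 1\{n_T\ge Kb\}]\le\mathbb P_0(n_T\ge Kb)+\mathbb E_0|\bar Z-1|\le3/16.$$

Outside these two events, $\theta_\sigma=T$ and $n_T^\sigma<16b$.

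**Step 5: Regret.** Each round contains a $\sigma$-good candidate with probability $1-(1-\lambda/K)^K\ge\lambda/2$, independently across rounds. By Chernoff's bound, at least $T\lambda/4$ rounds contain one, except with probability $e^{-T\lambda/16}\le e^{-8}$.

With $\bar{\mathbb P}$-probability at least $1/2$, the accumulated selection gap is therefore at least $\Delta(T\lambda/4-16b)\ge\Delta T\lambda/8$. The gap is always nonnegative, and $\lambda\ge\kappa z^{1/K}$. Hence

$$\max_\sigma R(f_\sigma)\ge\frac{\Delta T\lambda}{16}\ge\frac\kappa{16}\,T\rho\Big(\frac\Delta\rho\Big)^{1-\frac{p+2}K}.$$

If $K\ge p+2$, this is at least $\kappa^2T\Psi(\varepsilon)/16$.

If $K<p+2$, use the instance built for the budget $c\rho$, which the policy also meets. For that instance $1\le\Delta/\rho\le c^{-1/(p+1)}$, and the exponent above is at least $-p/2$. The bound is then at least $\kappa cT\rho/16$, and $\Psi(\varepsilon)=\rho$. This proves Theorem 2. ∎

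*Proof of Corollary 1.* Suppose $K\le p+2$. Use the dictionary of Example 1 with $\varepsilon=T^{-1/(p'+2)}$. On the class of exponent $p'$, we have $\Psi(\varepsilon)\lesssim_{\log}\varepsilon$. On the class of exponent $p$, we have $\Psi(\varepsilon)=\rho\ge\varepsilon$. Theorem 1 gives (i).

Suppose $K>p+2$. Fix $a$ with $1/(p+2)<a<1/(p'+2)$, and apply Theorem 2 with $\varepsilon=T^{-a}$. The class $\{f_0\}$ has type $(A,p')$, so (i) would give $R(f_0)\le\varepsilon T$ for large $T$. But $\Psi(\varepsilon)/\rho$ grows as a positive power of $T$, up to logarithms. This contradicts (i) on $\mathcal G$. ∎

## Appendix C. Proofs of Theorems 3 and 4

The next lemma extends to $K$ candidates the pairwise margin argument used in ranking (Clémençon, Lugosi and Vayatis, 2008; Clémençon and Robbiano, 2011), and combines it with (1).

**Lemma 3.** *Run the $\eta$-greedy policy with total horizon $T$. Let $\mathcal T$ be a fixed set of $n$ rounds in which $P_t(D)=1$ and Assumption 2 holds. Put $q=q(\Delta)=H_D(\Delta)/(n\Delta^2)$. The regret $R_{\mathcal T}$ in these rounds satisfies*

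$$\frac{R_{\mathcal T}}n\lesssim\eta+\frac1T+K^3\sum_{\Delta\in\mathcal S}\Big[\Delta^{1+\beta}(1\wedge q)^{1/2}+\Delta^{1+2\beta}\min\{1,q^{1/K},q/\eta\}\Big],$$

*where $q/0=\infty$ and the constant depends only on $C_0$.*

*Proof.* Random selections cost at most $\eta n$. To bound the regret of the greedy choice, condition on $\mathcal F_{t-1}$ and drop the index $t$. Let $Q$ be the law of the greedy choice. Put $U(x)=P\{x':g(x')<g(x)\}$ and $S_\Delta=\{e\ge\Delta\}$.

Let $j^*$ index a best candidate, and let $I=\{j:g(X_j)\ge g(X_{j^*})\}$. This set contains $j^*$ and the greedy index. Call a member of $I$ with the largest error the *pivot*, and let $e^\circ$ be its error. For $j\in I$,

$$f(X_{j^*})\ge f(X_j)\ge g(X_{j^*})-e^\circ\ge f(X_{j^*})-2e^\circ.$$

In particular, the greedy regret is at most $2e^\circ$. The case $e^\circ<1/T$ contributes at most $2/T$.

Suppose that the regret is positive, that $e^\circ\in[\Delta,2\Delta)$, and that the pivot is $x\in S_\Delta$. Then $|I|\ge2$, so another candidate has reward within $4\Delta$ of $f(x)$. An independent draw has this property with probability at most $\omega=C_0(4\Delta)^\beta$. Each of the remaining $K-2$ candidates either has the same property or has a smaller value of $g$ than $x$. By a union bound over the two distinguished indices, the event has probability at most

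$$K^2\omega\int_{S_\Delta}\{1\wedge(U+\omega)\}^{K-2}dP\le K^2\omega\int_{S_\Delta}U^{K-2}dP+K^3\omega^2P(S_\Delta).$$

The first candidate is the greedy choice whenever all the others have smaller scores. Thus $\int_SU^{K-1}dP\le Q(S)$ for every set $S$. Also $P(S)\le Q(S)^{1/K}$ by (1). Hölder's inequality gives

$$\int_SU^{K-2}dP\le Q(S)^{\frac{K-2}{K-1}}P(S)^{\frac1{K-1}}\le Q(S)^{1-1/K}\le Q(S)^{1/2}.$$

The conditional greedy regret is therefore at most a constant times

$$\frac1T+K^3\sum_\Delta\big\{\Delta^{1+\beta}Q(S_\Delta)^{1/2}+\Delta^{1+2\beta}P(S_\Delta)\big\}.$$

The returned response has law $\mu=(1-\eta)Q+\eta P$. Hence $Q(S)\le2\mu(S)$ and, using (1) again, $P(S)\le\min\{1,\mu(S)^{1/K},\mu(S)/\eta\}$. By (6), the average of $\mathbb E\mu(S_\Delta)$ over $\mathcal T$ is at most $1\wedge64q$. Jensen's inequality completes the proof. ∎

We also use the following inequality, valid for $a,b,\nu>0$ and $\Delta\in(0,1]$:

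$$\Delta^a\big(1\wedge\nu\Delta^{-p-2}\big)^b\le\nu^{\,b\wedge\frac a{p+2}}\le\nu^b+\nu^{\frac a{p+2}}. \tag{16}$$

It follows from $(1\wedge y)^b\le y^{b'}$ with $b'=b\wedge\frac a{p+2}$.

*Proof of Theorem 3.* Apply Lemma 3 with $\eta=0$, $D=\mathcal X$ and $n=T$. Each of the two terms in brackets is at most $\Delta^{1+\beta}(1\wedge q)^{1/K}$. Now use (16) with $\nu=A/T$. ∎

*Proof of Theorem 4.* Fix a compatible group $\mathcal C$ of size $s$ and a scale $\Delta\in\mathcal S$. Take the smallest $l\ge0$ with $C_L\sqrt d\,2^{-l}\le\Delta/8$. The number of cubes is then $N=2^{ld}\lesssim\Delta^{-d}$.

Choose a point of $\mathcal X$ in each cube that meets $\mathcal X$, and order these cubes by the value of $\sum_{i\in\mathcal C}f_i$ at the chosen points. Each $f_i$ with $i\in\mathcal C$ is nondecreasing along this order. Indeed, if one of them strictly decreased between two points, compatibility would force the sum to decrease strictly.

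Round the values down to multiples of $\Delta/8$. Place the cubes that miss $\mathcal X$ first, with value zero. The result is a $\Delta$-accurate dictionary element on $D=\mathcal C\times\mathcal X$.

A nondecreasing sequence is determined by how many of its entries reach each of the $8/\Delta$ positive levels. There are thus at most $N!\,(N+1)^{8s/\Delta}$ functions for this choice of $(l,\Delta,\mathcal C)$. Since $\Delta\ge1/(2mT)$,

$$H_D(\Delta)\lesssim(\Delta^{-d}+s\Delta^{-1})\log(mT).$$

Apply Lemma 3, with total horizon $mT$, to the $n=sT$ interactions of $\mathcal C$. We have

$$q\lesssim_{\log}\nu_1\Delta^{-p_1-2}+\nu_2\Delta^{-p_2-2},\qquad(\nu_1,p_1)=\Big(\frac1{sT},d\Big),\quad(\nu_2,p_2)=\Big(\frac1T,1\Big).$$

The expressions in Lemma 3 are concave and nondecreasing in $q$ and vanish at zero. They are therefore subadditive, and the two summands can be treated separately.

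For $\eta=0$, the argument for Theorem 3 gives

$$\frac{R_{\mathcal C}}{sT}\lesssim_{\log}K^3\Big\{(sT)^{-\frac{1+\beta}{d+2}}+T^{-\frac{1+\beta}3}+T^{-\frac1K}\Big\},$$

which implies the second claim.

For $\eta=\frac12T^{-\beta/(1+2\beta)}$, use the bound $1\wedge q/\eta$ in the last term of Lemma 3. Then (16) gives

$$\frac{R_{\mathcal C}}{sT}\lesssim_{\log}\eta+K^3\sum_{k=1}^2\Big\{\nu_k^{\frac{1+\beta}{p_k+2}}+\nu_k^{1/2}+(\nu_k/\eta)^{\frac{1+2\beta}{p_k+2}}+\nu_k/\eta\Big\}.$$

Since $\nu_k\le1/T$, we have $\nu_k/\eta\le2\nu_k^{(1+\beta)/(1+2\beta)}$. The third term in braces is thus at most twice the first, and the fourth is at most twice the second.

Finally, $\nu_1^{1/2}$, $\nu_2^{1/2}$ and $\nu_2^{(1+\beta)/3}$ are all at most $T^{-1/3}\le2\eta$. The right-hand side is therefore $\lesssim K^3\{(sT)^{-(1+\beta)/(d+2)}+\eta\}$, which proves the first claim. ∎
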